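# THE COST OF DOUBTING A STAR-SHAPED RESTRICTION ON A NORMAL MEAN VECTOR

Claude

*Autonomous unpublished manuscript*

(Minimax estimators that come within an absolute constant of the restricted minimax risk)

## I. INTRODUCTION

Let $X$ be normal with unknown mean $\theta$ in $\mathbb R^p$ and identity covariance matrix, and give an estimator $\delta$ the risk

$$R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2 .$$

The maximum likelihood estimator $X$ has risk $p$, and $\delta$ is minimax exactly when its risk never exceeds $p$.

James and Stein [11] improved on $X$ by shrinking to a point, and Sclove, Morris and Radhakrishnan [17] by shrinking to a linear manifold. Bock [5] took as target the polyhedron $Q$ defined by a finite system of linear inequalities which $\theta$ is suspected to satisfy. Her estimators move $X$ toward its projection $P(X)$ on $Q$ when that projection falls in a face of codimension at least three, and they dominate $X$. Kuriki and Takemura [12] carried the construction over to convex sets with piecewise smooth boundary.

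These theorems show that vague information has some value. They do not say how much. For a set $K$ define

$$M(K)=\inf_{\delta}\ \sup_{\theta\in K}R(\theta,\delta),\qquad M^*(K)=\inf_{\delta\ \mathrm{minimax}}\ \sup_{\theta\in K}R(\theta,\delta).$$

The first number is the best guarantee for a statistician who knows that $\theta$ is in $K$. The second is the best guarantee on $K$ for one who only suspects it and refuses to do worse than $X$ anywhere. We prove that

$$M(K)\le M^*(K)\le M(K)+450 \tag{1}$$

for every $p$ and every nonempty star-shaped set $K$. This includes all polyhedra and all convex sets, bounded or not. So, up to an absolute constant in maximum risk, vague information is worth as much as certain information. By contrast, the estimators of [5] and [12] miss $M(Q)$ by a multiple of $p$ already for a cube.

The role of the codimension is taken by $G=p-M(K)$. Inequality (1) is informative when $G>450$. We also show that whenever $G>2$, some minimax estimator saves, at every point of the star-shaped set $K$, a positive amount depending on $G$ alone. The threshold two is exact.

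The problem defining $M^*$ is of the type introduced by Hodges and Lehmann [10]. Bickel [4] studied such problems for linear submodels, and Armstrong, Kline and Sun [2] give a recent treatment. Berger [3] observed that the Stein effect makes protection against a wrong normal prior cheap. For a linear manifold, (1) is classical with constant 2, since the James–Stein estimator has risk 2 at its target. Neykov [15] and Prasadan and Neykov [16] determined $M(K)$ up to constant factors for convex and star-shaped sets, with no requirement outside $K$. Chatterjee [8] showed that $P(X)$ can fall far short of $M(K)$.

Our estimators are admissible, but they are obtained as solutions of convex minimization problems and not in closed form. The comparison with earlier estimators concerns maximum risk on $K$, not the risk at every $\theta$.

Section II states the theorem. Section III outlines the proof and Section IV gives it. The lemmas are in the appendix.

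## II. A CLASS OF ESTIMATORS

A set $K$ is *star-shaped about* $\theta_0\in K$ if it contains the segment from $\theta_0$ to each of its points. The theorem allows a target risk $r$ which varies over $K$. A constant target gives (1).

**THEOREM.** *Let $X$ be $N(\theta,I_p)$, $p\ge1$, and let $K$ be star-shaped about $\theta_0$. Suppose that the real function $r$ on $K$ and the number $G>0$ satisfy the following conditions:*

a) *for each $\varepsilon>0$ some estimator has risk at most $r(\theta)+\varepsilon$ for all $\theta$ in $K$;*

b) *$r(\theta_0+c(\theta-\theta_0))\le r(\theta)$ for $\theta$ in $K$ and $0\le c\le1$;*

c) *$r(\theta)\le p-G$ for $\theta$ in $K$.*

(i) *There is an admissible estimator $\delta$ with $R(\theta,\delta)\le p$ on all of $\mathbb R^p$ and*

$$R(\theta,\delta)\le r(\theta)+450\,\frac{p-r(\theta)}{G}\qquad\text{for }\theta\text{ in }K .$$

(ii) *If $G>2$, there is an admissible estimator with risk at most $p$ on all of $\mathbb R^p$ and at most $p-\psi(G)$ on $K$, where $\psi(G)>0$ depends only on $G$. For $G>20$ one may take $\psi(G)=\big(\sqrt{G/2-8}-\sqrt2\big)^2$.*

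*For $p\ge3$ these estimators dominate $X$.*

*Remark 1.* To obtain (1), take $r=M(K)$ and $G=p-M(K)$. (If $M(K)=p$, then (1) is trivial.) Nothing is assumed about the estimators in a) except their risk on $K$.

*Remark 2.* By Lemma 4, a subspace of codimension two has $M=p-2$ and $M^*=p$. Hence (ii) fails at $G=2$, and the best constant in (1) lies between 2 and 450. We have not determined it. The same lemma shows that, without star-shapedness, $M^*$ can equal $p$ while $M$ is arbitrarily small.

*Remark 3.* Suppose a) and b) hold on all of $\mathbb R^p$, and let $0<\varepsilon<1$. Apply (i) to $K=\{r\le(1-\varepsilon)p\}$, if this set is nonempty, with $G=\varepsilon p$. We obtain one estimator such that

$$R(\theta,\delta)\le\min\Big\{p,\ \frac{r(\theta)}{1-\varepsilon}+\frac{450}{\varepsilon}\Big\}\qquad\text{for all }\theta .$$

*Example 1.* Let $Q=[-3,3]^p$. Off $Q$, the estimators of [5] and [12] have the form $P(X)+g(X)(X-P(X))$ with $g$ scalar. They therefore leave $X_i$ unchanged when $|X_i|\le3$ and $X\notin Q$. Their risk at zero is at least

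$$p\,E_0[X_1^2;\,|X_1|\le3]\,\big(1-\Pr{}_0(|X_1|\le3)^{p-1}\big),$$

which exceeds $0.97p$ for large $p$. The estimator $0.9X$ shows that $M(Q)\le0.9p$. The theorem thus gives a minimax estimator with risk at most $0.9p+450$ on $Q$.

The loss of order $p$ is not peculiar to projections. Let $Q=[-c,c]^p$ with $c=1.05$. By [7], the uniform prior on the vertices is least favorable, and its Bayes estimator has coordinates $c\tanh(cX_i)$. The Bayes risk of any $\delta$ exceeds $M(Q)$ by $\sum_iE(\delta_i(X)-c\tanh(cX_i))^2$. The function $c\tanh(cx)$ has slope $c^2>1$ at zero, so it is at positive $L^2$ distance from the closed class of 1-Lipschitz functions. Conditioning on the other coordinates shows that every 1-Lipschitz estimator misses $M(Q)$ by a multiple of $p$. This applies in particular to every convex penalized least squares estimator.

*Example 2.* Suppose one suspects only that at most $j$ of the inequalities defining a nonempty polyhedron $Q$ fail. The corresponding set $K$ is usually not convex. It is star-shaped about any point of $Q$, because an inequality true at both ends of a segment is true along it. So (1) applies. It also applies to the vectors with at most $j$ nonzero coordinates and to the matrices of rank at most $j$.

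## III. OUTLINE OF THE PROOF BY PARTS

A. As in [10] and [4], we pass to priors which put only part of their mass on $K$. We must bound from below the Fisher information of a normal mixture $m$ which lies above a mixture $k$ with means in $K$.

B. We let the variance grow from 1 to $t$. Since $K$ is star-shaped, the information of $k$ remains at least $G/t$. A version of this bound survives when $k$ is multiplied by a weight function.

C. The information of $m$ is compared with that of $k$. The excess of $m$ over $k$ contributes a favorable term $S$. The unfavorable terms involve an overlap $D$ between $k$ and this excess, and derivatives with respect to $t$.

D. By B, the gradient of $\log m$ cannot be small on much of the overlap unless those derivatives are large. So $S$ is at least a multiple of $GD$, up to derivative terms.

E. Averaging over $t$ with a suitable power weight removes the derivatives. The weight is concentrated where $t-1$ is of order $1/G$, and there $G/t$ differs from $G$ by a bounded amount. This proves (i).

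F. For (ii) we apply B at a single variance, chosen so that the overlap grows slowly there.

## IV. PROOF OF THE THEOREM

**A.** Translate so that $\theta_0=0$. The normal density $\varphi_t$, the Fisher information $I$ and the Bayes risk $B$ are defined in the appendix. Let $b$ equal $p$ off $K$, and on $K$ let it equal the bound asserted in (i) or (ii). By Lemma 1 and Brown's identity (11), an admissible estimator with risk at most $b$ exists if

$$I(\pi*\varphi_1)\ge\int_K(p-b)\,d\pi$$

for every finitely supported prior $\pi$. When $p\ge3$, an admissible estimator cannot have constant risk $p$, by [11]. Hence an admissible minimax estimator dominates $X$.

The inequality is trivial if $\pi(K)=0$. Both sides are homogeneous in $\pi$, so we may take $\pi$ to be a finitely supported positive measure with $\pi(K)=1$. For $t\ge1$ put

$$m_t=\pi*\varphi_t,\qquad k_t=(\pi|_K)*\varphi_t,\qquad \Gamma=\int_K(p-r)\,d\pi .$$

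Then $k_t$ is a probability density and $m_t\ge k_t$. If $G\le450$, (i) follows from the choice $b=p$. It remains to show that

$$I(m_1)\ge(1-450/G)\,\Gamma\qquad\text{if }G>450, \tag{2}$$

$$I(m_1)\ge\psi(G)\qquad\text{if }G>2. \tag{3}$$

We usually omit the subscript $t$, and write

$$s=\nabla\log m,\qquad H=\nabla^2\log m,\qquad \ell=\log(m/k)\ge0 .$$

**B.** Let $\nu$ be a finitely supported prior on $K$, and let $\tilde\nu$ be its image under $\theta\mapsto\theta/\sqrt t$, where $t\ge1$. Then $\tilde\nu$ is also a prior on $K$. A change of scale, (11), and conditions a), b), c) give

$$tI(\nu*\varphi_t)=I(\tilde\nu*\varphi_1)=p-B(\tilde\nu)\ge\int(p-r)\,d\tilde\nu\ge\int(p-r)\,d\nu\ge G. \tag{4}$$

In particular $tI(k)\ge\Gamma$. Moreover, (4) is the hypothesis of Lemma 3. So for $a>0$ and $t\ge1$,

$$\frac{G}{1+a}\int kw^2\le t\int k\,\|w\nabla\log k+2\nabla w\|^2+\frac{4t}{a^2}\int k\,\|2\nabla w\|^2 \tag{5}$$

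whenever $w\ge0$ is locally Lipschitz and $w$ and $\nabla w$ grow at most exponentially. All the weights used below are of this kind.

**C.** Put $z=\sqrt{m/k}\ge1$ and $\mu=kz=\sqrt{km}$, so that $k\le\mu\le m$. Define the following nonnegative functions of $t$:

$$F=tI(m),\qquad J=t^2\!\int m\|H\|^2,\qquad D=\int k(z-1),$$

$$V=t\int\mu\|\nabla\ell\|^2,\qquad S=t\int k(z-1)\|s\|^2 .$$

Lemma 2, with $\eta=1/2$, gives

$$J=F-tF',\qquad t^2\!\int\frac{(\Delta m)^2}{m}\le F+J,\qquad V=8tD'. \tag{6}$$

Since $\nabla\log k=s-\nabla\ell$,

$$I(m)-I(k)=\int k\big[(z^2-1)\|s\|^2+2s\cdot\nabla\ell-\|\nabla\ell\|^2\big].$$

Let $\beta=(z-1)/z^2=e^{-\ell/2}-e^{-\ell}$. Then $m\nabla\beta=k(1-z/2)\nabla\ell$, and integration by parts gives

$$-4\int\beta\,\Delta m=2\int k(2-z)\,s\cdot\nabla\ell .$$

Consequently

$$I(m)-I(k)=\int k\big[(z^2-1)\|s\|^2+2(z-1)s\cdot\nabla\ell-\|\nabla\ell\|^2\big]-4\int\beta\,\Delta m .$$

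The bracket equals

$$\|(z-1)s+\nabla\ell\|^2+2(z-1)\|s\|^2-2\|\nabla\ell\|^2 .$$

Because $(z-1)/z^2\le1/4$, we have $\int m\beta^2\le D/4$. By the Cauchy–Schwarz inequality and (6),

$$4t\,\Big|\int\beta\,\Delta m\Big|\le2\sqrt{D(F+J)} .$$

Using $tI(k)\ge\Gamma$ and $k\le\mu$, we conclude that

$$\Gamma\le F-2S+2V+2\sqrt{D(F+J)}. \tag{7}$$

**D.** Put

$$\kappa=\sqrt G/3,\qquad \chi=(\kappa-\sqrt t\,\|s\|)^+,\qquad N=\Big(\int\mu\chi^2\Big)^{1/2} .$$

The function $\chi$ is Lipschitz, and $\|\nabla\chi\|\le\sqrt t\,\|H\|$ almost everywhere. For $w=\sqrt z\,\chi$ we have

$$2\nabla w=\sqrt z\,\big(\tfrac12\chi\nabla\ell+2\nabla\chi\big),\qquad w\nabla\log k+2\nabla w=\sqrt z\,\big(\chi s-\tfrac12\chi\nabla\ell+2\nabla\chi\big).$$

Now $\chi\le\kappa$, $\mu\le m$, and $\sqrt t\,\|s\|\le\kappa$ wherever $\chi>0$. Hence the norms in $L^2(\mu)$ of $\sqrt t\,\chi s$, $\frac12\sqrt t\,\chi\nabla\ell$ and $2\sqrt t\,\nabla\chi$ are at most $\kappa N$, $\frac12\kappa\sqrt V$ and $2\sqrt J$ respectively. Let $U=\frac12\kappa\sqrt V+2\sqrt J$. With $a=4/3$, (5) yields

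$$\tfrac{27}{7}\,\kappa^2N^2\le(\kappa N+U)^2+\tfrac94U^2 .$$

If $U<\frac23\kappa N$, the right side would be less than $\frac{34}{9}\kappa^2N^2$. This is impossible, since $\frac{34}9<\frac{27}7$. Therefore

$$N\le\frac{3U}{2\kappa}=\tfrac34\sqrt V+9\sqrt{J/G}.$$

Apply Minkowski's inequality to $\kappa\le\sqrt t\,\|s\|+\chi$, using the weight $k(z-1)$, which is at most $\mu$. It gives

$$\kappa\sqrt D\le\sqrt S+N\le\sqrt S+\tfrac34\sqrt V+9\sqrt{J/G}.$$

Since $(x_1+x_2+x_3)^2\le2x_1^2+4x_2^2+4x_3^2$, we obtain

$$GD/9\le2S+\tfrac94V+324\,J/G. \tag{8}$$

**E.** Assume $G>450$ and put $\lambda=G/400>1$. In (7) use (8), the identity $V=8tD'$, and

$$2\sqrt{D(F+J)}\le GD/50+50(F+J)/G .$$

Since $324+50\le400$ and $\frac19-\frac1{50}\ge\frac{34}{400}$, the result is

$$\Gamma\le(1+50/G)F+J/\lambda+34(tD'-\lambda D).$$

Substituting $J=F-tF'$, we have for all $t\ge1$

$$\Gamma\le(F-tF'/\lambda)+34(tD'-\lambda D)+450F/G. \tag{9}$$

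Integrate (9) against the probability density $\lambda t^{-\lambda-1}$ on $[1,\infty)$. By Lemma 2, $I(m_t)$ is nonincreasing, so $F(t)\le tF(1)$. Also $0\le D\le\pi(\mathbb R^p)^{1/2}$. The three terms on the right therefore contribute

$$\big[-t^{-\lambda}F\big]_1^\infty=F(1),\qquad 34\lambda\big[t^{-\lambda}D\big]_1^\infty\le0,$$

and at most

$$\frac{450}{G}\cdot\frac{\lambda}{\lambda-1}\,F(1)=\frac{450}{G-400}\,F(1).$$

It follows that

$$I(m_1)=F(1)\ge\frac{G-400}{G+50}\,\Gamma\ge\Big(1-\frac{450}G\Big)\Gamma .$$

This is (2).

**F.** First let $G>20$. The function $Z=1+D=\int\mu$ is continuous and bounded, so $Z(t)/t$ attains its maximum on $[1,\infty)$. At a maximizing $t$ we have $tZ'\le Z$ and $Z\ge t$. Hence $V\le8Z$ and $F\le ZI(m_1)$. With $w=\sqrt z$ and $a=1$, (5) gives

$$GZ/2\le\big(\sqrt F+\tfrac12\sqrt V\big)^2+V\le Z\Big[\big(\sqrt{I(m_1)}+\sqrt2\big)^2+8\Big].$$

This is (3) with the stated value of $\psi$.

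Now let $G>2$ be arbitrary. Choose $\eta$ in $(0,\frac12]$, depending only on $G$, such that

$$G_\eta=(1-\sqrt\eta)\,G-64\eta>2 .$$

Let $Z_\eta(t)=\int k^{1-\eta}m^\eta$. By $m\ge k$ and Hölder's inequality, $1\le Z_\eta\le\pi(\mathbb R^p)^\eta$. Fix a $t\ge1$ which maximizes $Z_\eta^{1/\eta}/t$. Then $tZ_\eta'\le\eta Z_\eta$ and $Z_\eta^{1/\eta}\ge t$. Put

$$n=m\,Z_\eta^{-1/\eta},\qquad y=\log(k/n),\qquad f=ke^{-\eta y}=ne^{(1-\eta)y}.$$

The function $f$ is a probability density. By the choice of $t$ and Lemma 2,

$$t\int n\|s\|^2\le I(m_1),\qquad t\int f\|\nabla y\|^2\le\frac2{1-\eta}. \tag{10}$$

Let $\zeta(y)=\min\{1,(1-\eta^2y)^+\}$, so that $-\eta^2\le\zeta'\le0$. We estimate the three terms of (5) for $w=e^{-\eta y/2}\zeta(y)$.

Since $1-\zeta^2\le2\eta^2y^+$ and $y^+e^{-\eta y}\le1/(e\eta)$,

$$\int kw^2=\int f\zeta^2\ge1-\eta .$$

Next, $2\nabla w=e^{-\eta y/2}(2\zeta'-\eta\zeta)\nabla y$ and $|2\zeta'-\eta\zeta|\le2\eta$. By (10),

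$$t\int k\|2\nabla w\|^2\le16\eta^2 .$$

Finally,

$$w\nabla\log k+2\nabla w=e^{-\eta y/2}\big[\zeta s+((1-\eta)\zeta+2\zeta')\nabla y\big].$$

Here $|(1-\eta)\zeta+2\zeta'|\le1-\eta$, and $f\le e^{1/\eta^2}n$ wherever $\zeta>0$. By (10) and Minkowski's inequality,

$$t\int k\|w\nabla\log k+2\nabla w\|^2\le\Big(\sqrt{e^{1/\eta^2}I(m_1)}+\sqrt2\Big)^2 .$$

Inequality (5) with $a=\sqrt\eta$ shows that the right side is at least $G_\eta$. Thus

$$I(m_1)\ge e^{-1/\eta^2}\big(\sqrt{G_\eta}-\sqrt2\big)^2>0 .$$

This proves (3) and completes the proof of the theorem. ∎

## V. APPENDIX

*Definitions.* Let $\varphi_t$ be the $N(0,tI_p)$ density. Integrals with no measure indicated are Lebesgue integrals over $\mathbb R^p$. The norm of a matrix is its Frobenius norm. For $f\ge0$, not necessarily of integral one, the *Fisher information* is

$$I(f)=4\int\|\nabla\sqrt f\|^2=\int_{\{f>0\}}\|\nabla f\|^2/f .$$

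The *Bayes risk* of a prior $\pi$ is $B(\pi)=\inf_\delta\int R(\theta,\delta)\,d\pi$. Brown's identity [6] states that

$$B(\pi)=p-I(\pi*\varphi_1). \tag{11}$$

For probability densities $f$ and $g$, let $W^2(f,g)$ be the infimum of $E\|Y_1-Y_2\|^2$ over pairs $(Y_1,Y_2)$ with marginal densities $f$ and $g$.

A *finite mixture* is a function $\pi*\varphi_t$, where $\pi$ is a nonzero, finitely supported positive measure. Its logarithm is $-\|x\|^2/2t$ plus a function whose spatial derivatives of every positive order are bounded. All integrands formed from finite mixtures in this paper are therefore bounded by $C\exp(C\|x\|-\|x\|^2/2t)$, locally uniformly in $t$. This justifies the integrations by parts and the differentiations under the integral sign.

The first lemma is a standard form of the minimax theorem.

**LEMMA 1.** *Let $b$ be a real function on $\mathbb R^p$ such that $B(\pi)\le\int b\,d\pi$ for every finitely supported prior $\pi$. Then there are estimators with risk at most $b$ everywhere. Up to null sets exactly one of them minimizes the risk at zero, and it is admissible.*

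*Proof.* Fix a finite set $T\subset\mathbb R^p$ and $\varepsilon>0$. Consider the vectors in $\mathbb R^T$ which bound from above the risk on $T$ of some estimator. They form a nonempty set, which is convex because the loss is convex, and which is closed under increasing any coordinate. If $b+\varepsilon$ were not in this set, a separating hyperplane would provide a prior $\pi$ on $T$ with $B(\pi)\ge\int b\,d\pi+\varepsilon$. So some estimator has risk at most $b+\varepsilon$ on $T$.

In the Hilbert space of estimators with squared norm $R(0,\delta)$, let

$$C(\theta,\varepsilon)=\{\delta:R(\theta,\delta)\le b(\theta)+\varepsilon\}.$$

These sets are convex, and they are closed by Fatou's lemma. Hence they are weakly closed. The set $C(0,1)$ is a ball, so it is weakly compact. By the first paragraph, with $0$ included in $T$, any finite number of the sets have a common point. Their total intersection is thus a nonempty closed convex set, and it has a unique element $\delta$ of least norm. An estimator with risk nowhere above that of $\delta$ lies in the intersection and has no larger norm. It must therefore equal $\delta$. ∎

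The next lemma collects heat equation calculations. The first identity goes back to McKean [13].

**LEMMA 2.** *Let $m$ and $k$ be finite mixtures with the same variance $t$. Let $H=\nabla^2\log m$, $\ell=\log(m/k)$ and $0<\eta<1$. Then*

$$\frac{d}{dt}I(m)=-\int m\|H\|^2,\qquad \int\frac{(\Delta m)^2}m\le\int m\|H\|^2+\frac{I(m)}t,$$

$$\frac d{dt}\int k^{1-\eta}m^\eta=\frac{\eta(1-\eta)}2\int k^{1-\eta}m^\eta\,\|\nabla\ell\|^2 .$$

*Proof.* Write $u=\log m$ and $s=\nabla u$. We use

$$2\partial_tu=\frac{\Delta m}m=\Delta u+\|s\|^2,\qquad s\cdot\nabla\Delta u=\tfrac12\Delta\|s\|^2-\|H\|^2,$$

together with $\int m\,\Delta h=-\int m\,s\cdot\nabla h$. First,

$$\frac d{dt}\int m\|s\|^2=\int m\big[\tfrac12\Delta\|s\|^2+s\cdot\nabla\Delta u+s\cdot\nabla\|s\|^2\big]=-\int m\|H\|^2 .$$

Second,

$$\int\frac{(\Delta m)^2}{m}=\int(\Delta u+\|s\|^2)\,\Delta m=\int m\big[\|H\|^2+\tfrac12\Delta\|s\|^2\big]=\int m\big[\|H\|^2-s\cdot Hs\big].$$

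The matrix $t^2H+tI_p$ is the posterior covariance of $\theta$, so it is nonnegative definite. Thus $-s\cdot Hs\le\|s\|^2/t$, which gives the inequality.

Third, for $f=k^{1-\eta}m^\eta$,

$$2\partial_t\log f=\Delta\log f+(1-\eta)\|\nabla\log k\|^2+\eta\|s\|^2=\frac{\Delta f}{f}+\eta(1-\eta)\|\nabla\ell\|^2 .$$

Multiply by $f$ and integrate. ∎

**LEMMA 3.** *Suppose that $tI(\nu*\varphi_t)\ge G$ for every $t\ge1$ and every finitely supported prior $\nu$ on $K$. Let $k=\nu*\varphi_t$ be one of these densities, and let $a>0$. Then (5) holds for every locally Lipschitz $w\ge0$ satisfying $w+\|\nabla w\|\le Ce^{C\|x\|}$ almost everywhere, for some $C$.*

*Proof.* We use two published results. The first combines the logarithmic Sobolev inequality of Gross [9] with the transportation inequality of Talagrand [19].

LEMMA. [*If $g$ is the $N(\theta,tI_p)$ density, $v$ is locally Lipschitz and $\int v^2g=1$, then*

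$$W^2(v^2g,g)\le2t\int gv^2\log v^2\le4t^2\int g\|\nabla v\|^2 .\ ]$$

The second is the regularization estimate for gradient flows of convex functionals, applied to the entropy; see [1, Theorem 4.3.2 and Chapters 10–11] and [14, Theorem 3.5]. The squared slope of the entropy is $I$, and its flow at time $h/2$ is convolution with $\varphi_h$.

LEMMA. [*If $f$ and $g$ are probability densities with finite second moments, $I(f)<\infty$ and $h>0$, then*

$$I(g*\varphi_h)\le I(f)+4W^2(f,g)/h^2 .\ ]$$

By homogeneity we may assume that $f=kw^2$ has integral one. For each atom $\theta$ of $\nu$, let $g_\theta=\varphi_t(\cdot-\theta)$ and $c_\theta=\int w^2g_\theta>0$. The masses $\nu'(\theta)=c_\theta\,\nu(\theta)$ define a prior $\nu'$ on $K$, and

$$f=\sum_\theta\nu'(\theta)\,\frac{w^2g_\theta}{c_\theta}.$$

Apply the first quoted lemma to each component, and mix the couplings with weights $\nu'(\theta)$. This gives

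$$W^2(f,\nu'*\varphi_t)\le4t^2\int k\|\nabla w\|^2 .$$

The hypothesis for $\nu'$ and the second quoted lemma with $h=at$ now give

$$\frac{G}{(1+a)t}\le I(\nu'*\varphi_{(1+a)t})\le I(f)+\frac{16}{a^2}\int k\|\nabla w\|^2 .$$

Since $I(f)=\int k\|w\nabla\log k+2\nabla w\|^2$, this is (5). ∎

**LEMMA 4.** *If $K$ is a linear subspace of codimension two, then $M(K)=p-2$ and $M^*(K)=p$. Also, for every $p$ and $\varepsilon>0$ there is a closed set $K$ with $M(K)\le2\varepsilon^2p$ and $M^*(K)=p$.*

*Proof.* Suppose that a minimax estimator has risk at most $p-\gamma$ on a closed set $K$, where $\gamma>0$. By (11),

$$I(\pi*\varphi_1)\ge\gamma\,\pi(K)\qquad\text{for every prior }\pi. \tag{12}$$

Let $K=\mathbb R^{p-2}\times\{0\}$. The restricted problem is the normal mean problem in dimension $p-2$, so $M(K)=p-2$. In (12) take the product of $N(0,\tau I_{p-2})$ with a finitely supported prior $\sigma$ on $\mathbb R^2$, and let $\tau\to\infty$. We obtain $I(\sigma*\varphi_1)\ge\gamma\,\sigma(\{0\})$. By Lemma 1, some estimator of a two-dimensional mean has risk at most 2 everywhere and at most $2-\gamma$ at zero. This contradicts the admissibility of $X$ in two dimensions (Stein [18]). Hence $M^*(K)=p$.

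For the second assertion, let $K$ consist of the vectors each of whose coordinates is within $\varepsilon$ of an integer multiple of $L$. Round each $X_i$ to the nearest such multiple. As $L\to\infty$, the risk of this estimator is at most $p(\varepsilon^2+o(1))$ uniformly on $K$. Fix $L>2\varepsilon$ so large that this is at most $2\varepsilon^2p$. For $\pi=N(0,\tau I_p)$ and $\tau\to\infty$, the left side of (12) equals $p/(1+\tau)$ and tends to zero, while $\pi(K)\to(2\varepsilon/L)^p>0$. So (12) fails, and $M^*(K)=p$. ∎

## REFERENCES

[1] Ambrosio, L., Gigli, N. and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, Basel.

[2] Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

[3] Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77, 358–368.

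[4] Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 864–879.

[5] Bock, M. E. (1982). Employing vague inequality information in the estimation of normal mean vectors. Technical Report 81-42, Department of Statistics, Purdue University.

[6] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

[7] Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

[8] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2340–2381.

[9] Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

[10] Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

[11] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* 1, 361–379.

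[12] Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* 75, 79–111.

[13] McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.* 21, 343–367.

[14] Muratori, M. and Savaré, G. (2020). Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. *J. Funct. Anal.* 278; arXiv:1810.03939.

[15] Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[16] Prasadan, A. and Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

[17] Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43, 1481–1490.

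[18] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* 1, 197–206.

[19] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.
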